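\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\BW}{\mathrm{BW}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\ep}{\epsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{Characterization of the distances between Gaussian processes\\ that admit dimension-independent estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

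\begin{document}
\maketitle

\begin{abstract}
In this work we determine which distances between centered Gaussian processes can be estimated from finite samples with dimension-independent convergence. For a functional of two covariance operators that is invariant under isometries, this is possible if and only if it is uniformly continuous, on sets of bounded trace, with respect to the Hilbert-Schmidt norm together with the trace. The rate is polynomial if and only if the functional is H\"older continuous. The plug-in estimator is universal: the accuracy that any estimator reaches with $n$ paths at $n$ points, it reaches up to a constant with $O(n^2)$ paths and points, and the exponent $2$ is sharp. The upper bounds come from one explicit isometry under which several covariance matrices approach their covariance operators simultaneously. As applications, we obtain the optimal rate for the regularized affine-invariant and Log-Hilbert-Schmidt distances and the optimal exponents for the power-Euclidean and $\alpha$-Procrustes distances, and we prove that the Bures-Wasserstein distance has no dimension-independent estimator.
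\end{abstract}

\section{Introduction}

This work is about the following question. Two centered Gaussian processes are observed through $N$ paths each, at $m$ random points of their common domain. Which distances between their covariance operators can be recovered with \emph{dimension-independent} convergence, that is, with an error that depends on the domain and the covariance functions only through a bound on the variances? We give a necessary and sufficient condition, and we determine how much any estimator can gain over the simplest one.

Functional data analysis offers many distances to choose from. They include the Hilbert-Schmidt distance \cite{PKM}, the square root and Bures-Wasserstein distances \cite{Pigoli,MPZ}, and the affine-invariant and Log-Hilbert-Schmidt Riemannian distances \cite{Larotonda,MSM}. Their estimation from finite samples has been analyzed one distance at a time. Minh proved dimension-independent convergence for the two Riemannian distances \cite{MinhR}, which is our starting point, for the Sinkhorn divergence \cite{MinhW}, and for regularized Kullback-Leibler and R\'enyi divergences \cite{MinhKL}. All of these are continuous in the Hilbert-Schmidt norm. However, covariance matrices and covariance operators act on different spaces, so the proofs also need a formula, specific to the distance, in terms of reproducing kernel Hilbert space (RKHS) operators. For the Bures-Wasserstein distance only a dimension-dependent bound was obtained \cite{MinhW}. These results leave open whether such formulas are needed, whether Hilbert-Schmidt continuity is the true dividing line, and whether other estimators could do better.

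\medskip
\noindent\textbf{Contributions of this work.}
\begin{enumerate}
\item We construct one isometry under which the normalized covariance matrices of several processes approach their covariance operators at the rate $m^{-1/2}$ (Theorem~\ref{thm:iso}).
\item We characterize the invariant functionals that admit dimension-independent estimation. The class is the same for finite samples, for exact covariance matrices, and for RKHS covariance operators (Theorems~\ref{thm:char} and~\ref{thm:rkhs}).
\item We bound the minimax error on both sides by a modulus of continuity, and we show that the plug-in estimator needs at most the square of the optimal sample size (Theorems~\ref{thm:rates} and~\ref{thm:plug}). For Hilbert-Schmidt continuous functionals, all the exponents are sharp (Proposition~\ref{prop:sharp}).
\item We apply these results to the standard distances (Corollary~\ref{cor:ex}). In particular, the term $m^{-1/4}$ that \cite{MinhR} gives for the Riemannian distances is replaced by the optimal $m^{-1/2}$.
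\end{enumerate}

\noindent\textbf{Related work.}
For a single kernel, comparing a Gram matrix with an integral operator up to isometry amounts to comparing spectra, which was done in \cite{KG,RBD}. For two kernels the spectra do not suffice. Our isometry was suggested by the triangular one that Rei{\ss} \cite{Reiss} uses for the Fourier basis. Theorem~\ref{thm:char} is analogous to the description of estimable graph parameters by continuity in the cut distance \cite{BCLSV}. The difficulty here is that the observations are real numbers without noise, so that nearby models can have mutually singular data. Bounding minimax errors by a modulus of continuity goes back to \cite{DL}, and the simulation argument for Theorem~\ref{thm:plug} is in the spirit of \cite{GT}. Estimators that improve on the plug-in for particular distances, or for smooth functionals, of fully observed vectors are studied in \cite{Couillet,Kolt,FID}.

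\section{Distances between Gaussian processes}

All Hilbert spaces are real and separable. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_p$ for the Schatten norms, and $\|\cdot\|_{\HS}=\|\cdot\|_2$, also for matrices. We work under the following assumptions.
\begin{enumerate}
\item[\textbf{A1}] $(T,\nu)$ is a standard Borel probability space, and $\X=(x_j)_{j=1}^m$ is an i.i.d.\ sample from $\nu$.
\item[\textbf{A2}] Every kernel has the form $K(x,y)=\la\Phi(x),\Phi(y)\ra$, with $\Phi$ a bounded measurable map into a Hilbert space. We call $K$ \emph{$\kappa$-bounded} if $K(x,x)\le\kappa^2$ for all $x$. We write $K[\X]=(K(x_j,x_k))_{j,k=1}^m$.
\item[\textbf{A3}] Given $\X$, the $m\times N$ data matrices $\Z^1,\Z^2$ are independent, and the columns of $\Z^i$ are i.i.d.\ $\Nc(0,K^i[\X])$.
\end{enumerate}
The covariance operator $C_K$ is the integral operator with kernel $K$ on $L^2(T,\nu)$. It is positive, with $\tr(C_K)=\int K(x,x)\,d\nu(x)$. We put
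\[
\bC=(C_{K^1},C_{K^2}),\qquad \hat\bC=(\hat C_1,\hat C_2),\qquad \hat C_i=\frac1{mN}\Z^i(\Z^i)^T .
\]

\noindent\textbf{Invariant functionals.}
A \emph{pair} $\bA=(A_1,A_2)$ consists of two positive trace class operators on the same Hilbert space. An \emph{invariant functional} $F$ assigns a real number to every pair, is Borel measurable on pairs of matrices, and satisfies
\[
F(U\bA U^*)=F(\bA),\qquad U\bA U^*=(UA_1U^*,UA_2U^*),
\]
for every linear isometry $U$ of one Hilbert space into another. We assume neither continuity nor the triangle inequality. The \emph{plug-in estimator} of $F(\bC)$ is $F(\hat\bC)$.

For two pairs on the same space, define
\begin{align*}
\varrho(\bA,\bB)&=\sum_{i=1}^2\Big(\|A_i-B_i\|_{\HS}+|\tr(A_i)-\tr(B_i)|\Big),\\
\omega(\kappa,\delta)&=\sup\big\{|F(\bA)-F(\bB)|:\ \varrho(\bA,\bB)\le\delta,\ \text{all four traces}\le\kappa^2\big\}.
\end{align*}
We call $F$ \emph{Hilbert-Schmidt continuous} if $F(\bA_n)\to F(\bA)$ whenever $\bA_n\to\bA$ in $\|\cdot\|_{\HS}$ with bounded traces.

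\subsection{Background: Examples of distances}

The following metrics are all invariant.
\begin{enumerate}
\item For $\gamma>0$, the affine-invariant and Log-Hilbert-Schmidt distances
\begin{align*}
D^\gamma_{\rm aiHS}(A,B)&=\|\log[(\gamma I+A)^{-1/2}(\gamma I+B)(\gamma I+A)^{-1/2}]\|_{\HS},\\
D^\gamma_{\rm logHS}(A,B)&=\|\log(\gamma I+A)-\log(\gamma I+B)\|_{\HS}.
\end{align*}
\item The Bures-Wasserstein distance $d_{\BW}(A,B)=\inf\{\|G-H\|_{\HS}:GG^*=A,\ HH^*=B\}$.
\item For $\alpha\ge1/2$, the power-Euclidean distance $\|A^\alpha-B^\alpha\|_{\HS}/\alpha$ and the $\alpha$-Procrustes distance $d_{\BW}(A^{2\alpha},B^{2\alpha})/\alpha$. At $\alpha=1/2$ these are twice the square root and Bures-Wasserstein distances.
\item The Schatten distances $\|A-B\|_p$, $p\ge1$.
\end{enumerate}
If $\|A\|,\|B\|\le\kappa^2$, then
\begin{equation}\label{eq:bilip}
\frac{\|A-B\|_{\HS}}{\gamma+\kappa^2}\le D^\gamma_{\rm logHS}(A,B)\le D^\gamma_{\rm aiHS}(A,B)\le\frac{\|A-B\|_{\HS}}{\gamma}.
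\end{equation}
The first inequality holds because a scalar Lipschitz function, here the exponential, keeps its Lipschitz constant in the Hilbert-Schmidt norm. The second is the exponential metric increasing property \cite{Larotonda}. The third bounds the Riemannian length of the straight segment from $\gamma I+A$ to $\gamma I+B$.

\section{Convergence of covariance matrices to covariance operators}

Let $K$ be a kernel with RKHS $\Hc_K$, and let $K_x=K(x,\cdot)$. Let $J:\Hc_K\to L^2(T,\nu)$ be the inclusion, and define $S:\Hc_K\to\R^m$ by $Sf=m^{-1/2}(f(x_j))_{j=1}^m$. The RKHS covariance operator and its empirical version are
\[
L=J^*J=\int_TK_x\otimes K_x\,d\nu(x),\qquad \hat L=S^*S=\frac1m\sum_{j=1}^mK_{x_j}\otimes K_{x_j}.
\]
To compare $L^2(T,\nu)$ with $\R^m$, we send each element of either space to its whole ridge regression path:
\begin{equation}\label{eq:W}
(Wg)(t)=(L+tI)^{-1}J^*g,\qquad (W_\X y)(t)=(\hat L+tI)^{-1}S^*y,\qquad t>0 .
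\end{equation}
Since $\int_0^\infty\lambda(\lambda+t)^{-2}dt=1$ for $\lambda>0$, these maps are isometric from $(\ker J^*)^\perp$ and $(\ker S^*)^\perp$ into $L^2((0,\infty);\Hc_K)$. We send $\ker J^*$ and $\ker S^*$ isometrically into an additional copy of $\ell^2$. Then $W$ and $W_\X$ are isometries into the same space $L^2((0,\infty);\Hc_K)\oplus\ell^2$.

\begin{theorem}[\textbf{Simultaneous convergence under a common isometry}]\label{thm:iso}
Let $K$ be $\kappa$-bounded. For every $f\in\Hc_K$,
\begin{equation}\label{eq:vec}
\E\|W_\X Sf-WJf\|^2\le\frac{\kappa^2}{m}\|f\|_{\Hc_K}^2 .
\end{equation}
For every kernel $K'$ such that $K-K'$ is positive semi-definite,
\begin{equation}\label{eq:op}
\Big(\E\Big\|W_\X\frac{K'[\X]}{m}W_\X^*-WC_{K'}W^*\Big\|_{\HS}^2\Big)^{1/2}\le\frac{3\kappa^2}{\sqrt m}.
\end{equation}
\end{theorem}

The isometries do not depend on $K'$. Taking $K=K^1+K^2$ therefore handles both processes at once.

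\begin{corollary}[\textbf{Convergence from finite samples}]\label{cor:sample}
Let $K^1,K^2$ be $\kappa$-bounded, and let $W,W_\X$ be the isometries for $K^1+K^2$. Then
\[
\E\,\varrho\big(W_\X\hat\bC W_\X^*,\,W\bC W^*\big)\le\kappa^2\delta_{m,N},\qquad \delta_{m,N}=\frac{14}{\sqrt m}+\frac{6}{\sqrt N}.
\]
\end{corollary}

\section{Estimation of invariant functionals of Gaussian processes}

Fix an invariant functional $F$. An estimator, possibly randomized, has \emph{accuracy $\ep$ at level $\kappa$} on $(T,\nu)$ if
\[
\Pr\big(|\hat F-F(\bC)|>\ep\big)\le\tfrac14\qquad\text{for all $\kappa$-bounded }K^1,K^2 .
\]
Let $R_{m,N}(\kappa)$ be the infimum of the $\ep$ for which every $(T,\nu)$ has such an estimator based on $(\X,\Z^1,\Z^2)$. The estimator may depend on $T$, $\nu$ and $\kappa$. Define $R_{m,\infty}(\kappa)$ in the same way for estimators based on $(\X,K^1[\X],K^2[\X])$, and $P_{m,N}(\kappa)$ for the plug-in estimator alone. Then
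\begin{equation}\label{eq:order}
R_{m,\infty}(\kappa)\le R_{m,N}(\kappa)\le P_{m,N}(\kappa).
\end{equation}

\subsection{Characterization of dimension-independent estimation}

\begin{theorem}[\textbf{Necessary and sufficient condition}]\label{thm:char}
For an invariant functional $F$, the following are equivalent.
\begin{enumerate}
\item[(a)] Estimation from covariance matrices: $R_{m,\infty}(\kappa)\to0$ as $m\to\infty$, for every $\kappa$.
\item[(b)] Estimation from finite samples: $R_{n,n}(\kappa)\to0$ as $n\to\infty$, for every $\kappa$.
\item[(c)] Plug-in estimation: $P_{m,N}(\kappa)\to0$ as $m,N\to\infty$, for every $\kappa$.
\item[(d)] Uniform continuity: $\omega(\kappa,\delta)\to0$ as $\delta\to0$, for every $\kappa$.
\item[(e)] $F(\bA_n)$ has a finite limit whenever the components of $\bA_n$ converge in $\|\cdot\|_{\HS}$ and their traces have finite limits.
\end{enumerate}
In particular, these conditions hold for every Hilbert-Schmidt continuous $F$.
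\end{theorem}

By \eqref{eq:bilip}, the Hilbert-Schmidt norm in (d) can be replaced by either Riemannian distance. In this sense the regularized Riemannian distances, supplemented by the difference of traces, are the finest invariant distances that admit dimension-independent estimation.

\begin{remark}
The trace cannot be omitted, since $|\tr(A_1)-\tr(A_2)|$ satisfies (d) but is not Hilbert-Schmidt continuous. Necessity relies on the paths being observed at finitely many points: one complete path decides whether $C_{K^1}=0$.

Minh \cite{MinhR} assumes continuous kernels on a $\sigma$-compact metric space. Every model satisfying A1--A2 can be put in that form without changing $F(\bC)$ or the law of the sampled values. It suffices to push $\nu$ forward by the feature maps and restrict to a $\sigma$-compact subset of the support of full measure.
\end{remark}

\subsection{Rates of convergence and optimality of the plug-in estimator}

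\begin{theorem}[\textbf{Minimax error and modulus of continuity}]\label{thm:rates}
Let $F$ be an invariant functional.

(i) If $\delta_{m,N}\le3/4$, then $P_{m,N}(\kappa)\le\omega(2\kappa,4\kappa^2\delta_{m,N})$.

(ii) For all $m$ and $N$,
\[
R_{m,N}(3\kappa)\ge\frac16\,\omega\Big(\kappa,\frac{\kappa^2}{16m^2\sqrt N}\Big),\qquad
R_{m,\infty}(3\kappa)\ge\frac16\,\omega\Big(\kappa,\frac{\kappa^2}{200m^5}\Big).
\]

(iii) If $F$ is Hilbert-Schmidt continuous, then
\[
R_{m,N}(3\kappa)\ge\frac12\,\omega\Big(\kappa,\frac{\kappa^2}{4m\sqrt N}\Big).
\]
\end{theorem}

Hence the minimax error decays like a power of the sample size, for every $\kappa$, if and only if $\omega(\kappa,\delta)$ decays like a power of $\delta$, for every $\kappa$. The plug-in estimator can also be compared with the best estimator directly.

\begin{theorem}[\textbf{Universality of the plug-in estimator}]\label{thm:plug}
There is an absolute constant $c_0$ such that, for every invariant functional $F$,
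\[
P_{m',N'}(\kappa)\le2R_{m,N}(2\kappa)\qquad\text{whenever } N'\ge c_0mN\ \text{ and }\ c_0m^2\le m'\le e^{N'/2}.
\]
In particular, $P_{n',n'}(\kappa)\le2R_{n,n}(2\kappa)$ for all $n'\ge c_0n^2$.
\end{theorem}

\begin{proposition}[\textbf{Sharpness of the exponents}]\label{prop:sharp}
Consider the Hilbert-Schmidt continuous functional
\[
F_*(\bA)=\Big(|\tr(A_1^2-A_2^2)|+\|A_1-A_2\|_{\HS}^2+\|A_1\|^2+\|A_2\|^2\Big)^{1/4}.
\]
For each $\kappa$ there are $c,c'>0$ such that, for large $n$ and small $\delta$,
\[
R_{n,n}(\kappa)\le c'\sqrt{\frac{\log n}{n}},\qquad P_{n,n}(\kappa)\ge c\,n^{-1/4},\qquad \omega(\kappa,\delta)\ge c\,\delta^{1/3}.
\]
\end{proposition}

Thus the exponent $2$ in Theorem~\ref{thm:plug} cannot be lowered. For Hilbert-Schmidt continuous $F$ and $m=N=n$, Theorem~\ref{thm:rates} places the minimax error between the values of $\omega$ at the scales $n^{-3/2}$ and $n^{-1/2}$. Neither exponent can be improved: the first because of $F_*$, and the second because of Corollary~\ref{cor:ex}(i) below. We do not claim that the exponents in Theorem~\ref{thm:rates}(ii) are sharp.

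\subsection{Estimation of particular distances}

\begin{corollary}[\textbf{Rates for the standard distances}]\label{cor:ex}
Fix $\kappa>0$.

(i) For $D=D^\gamma_{\rm aiHS}$ or $D=D^\gamma_{\rm logHS}$, and $\kappa$-bounded $K^1,K^2$,
\[
\E|D(\hat\bC)-D(\bC)|\le\frac{\kappa^2}{\gamma}\Big(\frac{14}{\sqrt m}+\frac{6}{\sqrt N}\Big).
\]
Moreover $R_{m,N}(\kappa)\ge c\,(m^{-1/2}+N^{-1/2})$, with $c=c(\kappa,\gamma)>0$.

(ii) Put $\theta=\alpha-1/2$ for the power-Euclidean and $\alpha$-Procrustes distances with $1/2<\alpha<1$, and $\theta=1-1/p$ for the Schatten distances with $1<p<2$. Then
\[
P_{n,n}(\kappa)=O(n^{-\theta}),\qquad R_{n,\infty}(\kappa)\ge n^{-\theta-o(1)} .
\]

(iii) For the Bures-Wasserstein, square root and trace norm distances, $\inf_mR_{m,\infty}(\kappa)>0$.

(iv) If $F(t\bA)=F(\bA)$ for all $t>0$ and $F$ satisfies the conditions of Theorem~\ref{thm:char}, then $F$ is constant.
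\end{corollary}

For small $\gamma$, the discretization terms obtained from \cite{MinhR} are of order $\gamma^{-4}m^{-1/4}$ for $D^\gamma_{\rm aiHS}$ and $\gamma^{-3/2}m^{-1/4}$ for $D^\gamma_{\rm logHS}$. Part (iv) shows that regularization is unavoidable. It applies to the Hellinger and total variation distances between $\Nc(0,A_1)$ and $\Nc(0,A_2)$, and to their Fisher-Rao distance \cite{MinhFR} truncated at $1$.

For the Bures-Wasserstein distance it is only uniformity that fails. The next bound tends to zero for every fixed pair of kernels, whereas the bound in \cite{MinhW} needs a finite-dimensional RKHS.

\begin{proposition}[\textbf{Estimation of the Bures-Wasserstein distance}]\label{prop:bw}
Let $K^1,K^2$ be $\kappa$-bounded, let $\lambda^i_j$ be the eigenvalues of $C_{K^i}$, and let $m=N=n$. With an absolute constant $c$,
\[
\E|d_{\BW}(\hat\bC)-d_{\BW}(\bC)|^2\le c\sum_{i=1}^2\sum_j\min\{\lambda_j^i,\kappa^2/n\}.
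\]
\end{proposition}

\section{Estimation of invariant functionals of RKHS covariance operators}

The other sampling scheme treated in \cite{MinhR} has one bounded kernel and two probability measures, which the feature map carries to two measures on a ball in a Hilbert space. Accordingly, let $\mu_1,\mu_2$ be probability measures on the ball of radius $\kappa$ in $\ell^2$, with covariance operators $A_1,A_2$. Suppose that $N$ independent vectors are drawn from each.

\begin{theorem}[\textbf{Characterization in the RKHS setting}]\label{thm:rkhs}
An invariant functional $F$ satisfies the conditions of Theorem~\ref{thm:char} if and only if the following holds. For all $\kappa,\ep>0$ there are an $N$ and an estimator that is within $\ep$ of $F(\bA)$ with probability at least $3/4$, for all such $\mu_1,\mu_2$.
\end{theorem}

\section{Proofs of main results}

\subsection{Proofs for the convergence of covariance matrices}

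\begin{proof}[\textbf{Proof of Theorem~\ref{thm:iso}}]
Put $V=WJ$, $\hat V=W_\X S$ and $\Delta=\hat V-V$. By \eqref{eq:W},
\[
(Vf)(t)=L(L+tI)^{-1}f,\qquad(\hat Vf)(t)=\hat L(\hat L+tI)^{-1}f,\qquad V^*V=L,\qquad\hat V^*\hat V=\hat L .
\]
The resolvent identity gives
\[
(\Delta f)(t)=t(\hat L+tI)^{-1}\,(\hat L-L)\,(L+tI)^{-1}f ,
\]
and $\|t(\hat L+tI)^{-1}\|\le1$. For deterministic $h\in\Hc_K$, the vector $(\hat L-L)h$ is a centered average of the i.i.d.\ vectors $h(x_j)K_{x_j}$. Hence $\E\|(\hat L-L)h\|^2\le\kappa^2\la h,Lh\ra/m$. Taking $h=(L+tI)^{-1}f$ and integrating,
\[
\E\|\Delta f\|^2\le\frac{\kappa^2}{m}\int_0^\infty\la f,L(L+tI)^{-2}f\ra\,dt\le\frac{\kappa^2}{m}\|f\|_{\Hc_K}^2 .
\]
This is \eqref{eq:vec}.

Since $K-K'$ is positive semi-definite, $K'(x,y)=\la K_x,BK_y\ra$ for an operator $0\le B\le I$ on $\Hc_K$ \cite{Aronszajn}. Then $C_{K'}=JBJ^*$ and $K'[\X]/m=SBS^*$, so the operator in \eqref{eq:op} is
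\begin{equation}\label{eq:three}
\hat VB\hat V^*-VBV^*=\Delta BV^*+VB\Delta^*+\Delta B\Delta^* .
\end{equation}
The operator $BV^*$ is deterministic, with $\|BV^*\|_{\HS}^2\le\tr(L)\le\kappa^2$. Applying \eqref{eq:vec} to its columns gives $\E\|\Delta BV^*\|_{\HS}^2\le\kappa^4/m$. The second term in \eqref{eq:three} is the adjoint of the first.

For the third term, $0\le\Delta B\Delta^*\le\Delta\Delta^*$ gives $\|\Delta B\Delta^*\|_{\HS}\le\|\Delta^*\Delta\|_{\HS}$. The operator $\Delta^*\Delta$ is the symmetric part of $\Gamma=\hat L+L-2\hat V^*V$. If $\hat L\hat e=\mu\hat e$ and $Le=\lambda e$, then
\[
\la\hat e,\Gamma e\ra=\big(\mu+\lambda-2\phi(\mu,\lambda)\big)\la\hat e,e\ra,\qquad
\phi(\mu,\lambda)=\int_0^\infty\frac{\mu}{\mu+t}\,\frac{\lambda}{\lambda+t}\,dt .
\]
The function $\phi$ is nondecreasing in each variable and $\phi(\lambda,\lambda)=\lambda$. So $\phi(\mu,\lambda)$ lies between $\mu$ and $\lambda$, and
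\[
|\la\hat e,\Gamma e\ra|\le|\mu-\lambda|\,|\la\hat e,e\ra|=|\la\hat e,(\hat L-L)e\ra| .
\]
Summing squares over orthonormal eigenbases of $\hat L$ and $L$ gives $\|\Gamma\|_{\HS}\le\|\hat L-L\|_{\HS}$. Finally $\E\|\hat L-L\|_{\HS}^2\le\kappa^4/m$. Each term in \eqref{eq:three} thus has root mean square at most $\kappa^2/\sqrt m$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:sample}}]
Put $M_i=K^i[\X]/m$, so that $\tr(M_i)\le\kappa^2$. The kernel $K^1+K^2$ is $\sqrt2\kappa$-bounded, so \eqref{eq:op} bounds the error of $M_i$ by $6\kappa^2/\sqrt m$. The variable $\tr(M_i)$ has mean $\tr(C_{K^i})$ and variance at most $\kappa^4/m$. Given $\X$, the matrix $\hat C_i$ is the sample covariance of $N$ vectors from $\Nc(0,M_i)$. Therefore
\[
\E\big[\|\hat C_i-M_i\|_{\HS}^2\mid\X\big]=\frac{\tr(M_i)^2+\tr(M_i^2)}{N},\qquad
\E\big[|\tr(\hat C_i-M_i)|^2\mid\X\big]=\frac{2\tr(M_i^2)}{N},
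\]
and both are at most $2\kappa^4/N$. Adding all contributions gives $14\kappa^2/\sqrt m+4\sqrt2\kappa^2/\sqrt N$.
\end{proof}

\subsection{Proofs for the characterization and the modulus bounds}

We prove Theorem~\ref{thm:rates} and deduce Theorem~\ref{thm:char}. The lower bounds rest on the fact that one direct summand of a pair can be realized in two ways. It can live on a rare part of the domain, where it is not observed. It can also be spread over the whole domain, where it acts as measurement noise. By invariance, $F$ takes the same value in both cases.

We use the \emph{two-point principle}. Suppose that an estimator is within $\ep$ of $a$ with probability at least $3/4$ under one law, and within $\ep$ of $b$ with probability at least $3/4$ under another. If the total variation distance $d_{\rm TV}$ between the laws is less than $1/2$, then $|a-b|\le2\ep$.

\begin{lemma}\label{lem:loc}
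Let $N\le\infty$ and $\ep>R_{m,N}(\kappa)$. There is a single estimator, which uses only $\Z^1,\Z^2$ (only $K^1[\X],K^2[\X]$ if $N=\infty$), with accuracy $\ep$ at level $\kappa$ on every $(T,\nu)$.
\end{lemma}
\begin{proof}
Take an estimator $\hat F$ with accuracy $\ep$ on $[0,1)$ with Lebesgue measure. Let $\tilde F$ apply it to the observed values, with independent uniform variables $u_1,\dots,u_m$ in place of the locations.

Given $(T,\nu)$, choose a measurable $g:[0,1)\to T$ that maps Lebesgue measure to $\nu$. For $v=(v_0,\dots,v_{r-1})\in[0,1)^r$, the map $g_v(u)=g\big((ru+v_{\lfloor ru\rfloor})\bmod1\big)$ has the same property. Composition with $g_v$ is an isometry that carries $C_{K^i}$ to the covariance operator of $K^i(g_v(\cdot),g_v(\cdot))$. For these kernels, $\hat F$ therefore estimates $F(\bC)$ with accuracy $\ep$.

Now let $v$ be uniformly distributed. Given $u_1,\dots,u_m$ with distinct $\lfloor ru_j\rfloor$, the points $g_v(u_j)$ are i.i.d.\ with law $\nu$. So $\tilde F$ fails with probability at most $1/4+m^2/r$. Let $r\to\infty$.
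\end{proof}

\begin{lemma}\label{lem:real}
Let $\bA,\bB$ be pairs on $\ell^2$ with traces at most $1$. There are a space $(T,\nu)$, an isometry $U:\ell^2\to L^2(T,\nu)$ and, for each $M\in\{A_1,A_2,B_1,B_2\}$, a $\sqrt5$-bounded kernel $K_M$ with covariance operator $UMU^*$, such that
\begin{equation}\label{eq:gram}
\sum_{i=1}^2\E\|K_{A_i}[\X]-K_{B_i}[\X]\|_{\HS}\le3m\,\varrho(\bA,\bB).
\end{equation}
\end{lemma}
\begin{proof}
Let $\pi$ be the law on $T=\R^{\mathbb N}$ of a sequence $g$ of independent standard normal variables. The series $M^{1/2}g=\sum_jg_jM^{1/2}e_j$ converges almost surely, and we set it to zero elsewhere. Summing over the four operators, put
\[
w(g)=1+\sum_M\|M^{1/2}g\|^2,\qquad z=\int w\,d\pi\le5,\qquad d\nu=\frac wz\,d\pi,\qquad \Phi_M(g)=\sqrt{\frac z{w(g)}}\,M^{1/2}g .
\]
The kernel $K_M$ with feature map $\Phi_M$ is $\sqrt5$-bounded. The map $Ua=\sqrt{z/w}\sum_ja_jg_j$ is an isometry, and $\la\Phi_M(\cdot),a\ra=UM^{1/2}a$. So the covariance operator of $K_M$ is $UMU^*$.

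Put $E=A_i-B_i$. It follows that each off-diagonal entry of $K_{A_i}[\X]-K_{B_i}[\X]$ has mean square $\|E\|_{\HS}^2$. Each diagonal entry has mean absolute value
\[
\int\Big|\,\|A_i^{1/2}g\|^2-\|B_i^{1/2}g\|^2\Big|\,d\pi\le|\tr(E)|+\sqrt2\|E\|_{\HS},
\]
because this Gaussian quadratic form has mean $\tr(E)$ and variance $2\|E\|_{\HS}^2$. Adding the off-diagonal and diagonal parts gives \eqref{eq:gram}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:rates}}]
By Corollary~\ref{cor:sample} and Markov's inequality, with probability at least $3/4$ the pairs $W_\X\hat\bC W_\X^*$ and $W\bC W^*$ are at distance at most $4\kappa^2\delta_{m,N}\le3\kappa^2$. Their traces are then at most $4\kappa^2$, and (i) follows by invariance.

For (ii) and (iii) we may take $\kappa=1$, after replacing $F$ by $F(\kappa^2\,\cdot)$. Let $\hat F$ be the estimator of Lemma~\ref{lem:loc}, with accuracy $\ep$ at level $3$. Let $\bA,\bB$ have traces at most $1$, put $\varrho=\varrho(\bA,\bB)$, and take the kernels of Lemma~\ref{lem:real}. For $0<\tau\le1$ and positive semi-definite $d\times d$ matrices $Q^1,Q^2$ with diagonal entries at most $1$, put
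\[
\bA_Q=\Big(A_1\oplus\frac\tau dQ^1,\ A_2\oplus\frac\tau dQ^2\Big),
\]
and define $\bB_Q$ likewise.

\emph{Step 1: the rare realization.} Let $\tau=1/(4m)$. Give the disjoint union of $T$ and $\{1,\dots,d\}$ the measure $(1-\tau)\nu+\tau\cdot\text{uniform}$. Let the $i$th kernel equal $K_{A_i}/(1-\tau)$ on the first part, $Q^i$ on the second part, and $0$ between them. These kernels are $3$-bounded, and their covariance operators form $\bA_Q$ up to isometry. Replacing $Q^1,Q^2$ by $0$ changes the data only if a point falls in the second part, which has probability at most $1/4$. The two-point principle gives, for every $Q$,
\begin{equation}\label{eq:rare}
|F(\bA_Q)-F(\bA)|\le2\ep,\qquad|F(\bB_Q)-F(\bB)|\le2\ep .
\end{equation}

\emph{Step 2: the spread realization.} Give $T\times\{1,\dots,d\}\times\{\pm1\}$ the product of $\nu$ and the uniform measures. Consider the $3$-bounded kernels
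\begin{equation}\label{eq:spread}
\big((x,j,s),(x',j',s')\big)\mapsto K_{A_i}(x,x')+\tau ss'Q^i_{jj'} .
\end{equation}
The two summands act on the even and on the odd functions of $s$, respectively. So the covariance operators again form $\bA_Q$ up to isometry. We realize $\bB_Q$ on the same space in the same way. The $m$ sampled indices $j$ are distinct except with probability at most $m^2/(2d)$.

\emph{Step 3: finite $N$.} Take $Q^i=I$. When the indices are distinct, the covariance matrices in the two models are $K_{A_i}[\X]+\tau I$ and $K_{B_i}[\X]+\tau I$. If $G,H\ge\tau I$, the sum of the two Kullback-Leibler divergences between $\Nc(0,G)$ and $\Nc(0,H)$ is
\[
\tfrac12\tr\big[G^{-1}(H-G)H^{-1}(H-G)\big]\le\frac{\|H-G\|_{\HS}^2}{2\tau^2}.
\]
By Pinsker's inequality, samples of size $N$ are at total variation distance at most $\sqrt N\|H-G\|_{\HS}/(2\tau)$. By \eqref{eq:gram}, the laws of the data in the two models satisfy
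\[
d_{\rm TV}\le\frac{m^2}{2d}+\frac{3m\sqrt N\varrho}{2\tau}.
\]
If $\varrho\le\tau/(4m\sqrt N)$ and $d>4m^2$, this is less than $1/2$, and so $|F(\bA_Q)-F(\bB_Q)|\le2\ep$.

With $\tau=1/(4m)$, \eqref{eq:rare} gives $|F(\bA)-F(\bB)|\le6\ep$. This is the first bound in (ii). For (iii), take $\tau=1$ and let $d\to\infty$. Since $\|I_d/d\|_{\HS}\to0$, continuity gives $|F(\bA)-F(\bB)|\le2\ep$.

\emph{Step 4: $N=\infty$.} Take $\tau=1/(4m)$, $d=4m^2$ and $Q^i=\frac12(I+\zeta^i/d)$. Here $\zeta^1,\zeta^2$ are independent symmetric matrices whose entries on and above the diagonal are i.i.d.\ uniform on $[-1,1]$. Since $\|\zeta^i\|\le d$, the matrices $Q^i$ are admissible. By \eqref{eq:rare}, under the mixture over $\zeta$ of the models \eqref{eq:spread}, $\hat F$ is within $3\ep$ of $F(\bA)$ with probability at least $3/4$. The same holds for $\bB$.

Condition on sample points with distinct indices. The entries on and above the diagonal of the two observed matrices are then independent and uniform on intervals of length $\tau/d$. Passing from $\bA$ to $\bB$ shifts these intervals by the entries of $K_{B_i}[\X]-K_{A_i}[\X]$. The absolute values of the entries of an $m\times m$ matrix sum to at most $m$ times its Hilbert-Schmidt norm. So, by \eqref{eq:gram}, the two mixtures satisfy
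\[
d_{\rm TV}\le\frac18+\frac d\tau\cdot3m^2\varrho=\frac18+48m^5\varrho .
\]
This is less than $1/2$ when $\varrho\le1/(200m^5)$, and then $|F(\bA)-F(\bB)|\le6\ep$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:char}}]
We have (c)$\Rightarrow$(b)$\Rightarrow$(a) by \eqref{eq:order}, and (a)$\Rightarrow$(d)$\Rightarrow$(c) by Theorem~\ref{thm:rates}. The sequences in (e) are Cauchy for $\varrho$, so (d)$\Rightarrow$(e).

Suppose that (d) fails. Then there are pairs $\bA_n,\bB_n$ with traces at most $\kappa^2$ such that $\varrho(\bA_n,\bB_n)\to0$ and $|F(\bA_n)-F(\bB_n)|\ge\ep>0$. By invariance we may assume that, for each $n$, the sum of the four operators is diagonal on $\ell^2$ with nonincreasing entries. Let $\Pi_r$ be the projection onto the coordinates beyond the $r$th. Each of the four operators $M$ satisfies
\[
\|M\Pi_r\|_{\HS}^2\le\|M^{1/2}\|_{\HS}^2\,\|\Pi_rM\Pi_r\|\le\frac{4\kappa^4}{r}.
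\]
Hence all these operators lie in a set that is compact for $\|\cdot\|_{\HS}$. Along a subsequence, $\bA_n$ and its traces converge, and $\bB_n$ has the same limits. Alternating between the two sequences contradicts (e).

Finally, a Hilbert-Schmidt limit of positive operators with bounded traces is positive and trace class. So Hilbert-Schmidt continuity implies (e).
\end{proof}

\subsection{Proofs for the optimality of the plug-in estimator}

We need the following case of the main theorem of Li and Woodruff \cite{LW}.

\begin{lemma}[\cite{LW}]\label{lem:LW}
For every $\eta>0$ there is a constant $c$ with the following property. If $G\in\R^{p\times r}$ and $H\in\R^{r\times q}$ are independent standard Gaussian matrices and $r\ge cpq$, then $GH/\sqrt r$ is within $\eta$ in total variation of a standard Gaussian $p\times q$ matrix.
\end{lemma}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:plug}}]
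Let $\ep>R_{m,N}(2\kappa)$. Apply the estimator of Lemma~\ref{lem:loc} to three disjoint blocks of points and paths, and take the median. This gives an estimator $\hat F$ that uses $3m$ points and $3N$ paths and fails with probability at most $5/32$.

Let $K^1,K^2$ be $\kappa$-bounded, and let $\Z^1,\Z^2$ be samples of size $m'\times N'$. They define a random model, with the uniform measure on $\{1,\dots,m'\}$ and the kernels $\Z^i(\Z^i)^T/N'$. Its covariance operators form $\hat\bC$ up to isometry. Since $\Pr(\chi^2_{N'}>4N')\le e^{-0.8N'}$, its kernels are $2\kappa$-bounded except with probability at most $2m'e^{-0.8N'}\le2e^{-0.3N'}$. This is at most $1/36$ if $c_0$ is large.

Draw data $\Z^*$ from the random model, with $3m$ points and $3N$ paths. Some index is repeated with probability at most $9m^2/m'$. Given that none is, the two data matrices are distributed as
\[
K^i[\X]^{1/2}\,G^iH^i/\sqrt{N'},\qquad i=1,2 .
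\]
Here $\X$ consists of $3m$ i.i.d.\ points from $\nu$, and $G^i\in\R^{3m\times N'}$, $H^i\in\R^{N'\times3N}$ are independent standard Gaussian matrices. By Lemma~\ref{lem:LW}, if $c_0$ is large, the law of $\Z^*$ is within $1/32$ of the law of a true sample from $K^1,K^2$. Thus
\[
\Pr\big(|\hat F(\Z^*)-F(\bC)|>\ep\big)\le\tfrac6{32}.
\]

Let $\mathcal E$ be the event that the random model is $2\kappa$-bounded and $|F(\hat\bC)-F(\bC)|>2\ep$. Given $\mathcal E$, with probability at least $27/32$ the value $\hat F(\Z^*)$ is within $\ep$ of $F(\hat\bC)$, and hence not within $\ep$ of $F(\bC)$. So $\Pr(\mathcal E)\le2/9$. The plug-in error exceeds $2\ep$ with probability at most $2/9+1/36=1/4$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:sharp}}]
By homogeneity we take $\kappa=1$. Absolute constants are denoted by $c$ and may change from line to line.

\emph{The modulus.} For $d\ge2$, put
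\[
A_1=A_2=B_1=\frac{I_d}{d}\oplus0,\qquad B_2=\Big(1-\frac1d\Big)\frac{I_d}{d}\oplus\frac{I_d}{d^2}.
\]
All traces equal $1$, and $\varrho(\bA,\bB)=\sqrt2d^{-3/2}$. Also $F_*(\bA)^4=2d^{-2}$ and $F_*(\bB)^4\ge3d^{-2}$. Hence $\omega(1,\delta)\ge c\delta^{1/3}$ for $\delta\le1$.

\emph{The plug-in estimator.} Let $K^1(x,y)=1_{x=y}$ on $\{1,\dots,d\}$ with the uniform measure, and let $K^2=0$. Then $F_*(\bC)\to0$ as $d\to\infty$. On the other hand $F_*(\hat\bC)^4\ge\|\hat C_1\|_{\HS}^2\ge\tr(\hat C_1)^2/n$, and $\tr(\hat C_1)$ has mean $1$ and variance at most $2/n$. So $P_{n,n}(1)\ge cn^{-1/4}$ for large $n$.

\emph{A better estimator.} Write $A_i=C_{K^i}$, $f=F_*(\bA)$, $\lambda=\max_i\|A_i\|$ and $q=\|A_1-A_2\|_{\HS}^2$. Then $\lambda\le f^2$ and $q\le f^4$. Put $\eta=\sqrt{\log n/n}$. We use $2n$ points and $2n$ paths of each process, which only affects the constants.

We estimate the first two terms of $f^4$ without bias, as is done for spectral moments in \cite{CCL}. Let $x,y\sim\nu$, and let $\xi=(\xi^1,\xi^2)$ and $\tilde\xi$ be pairs of paths, all four independent. Define
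\[
\psi_\pm=\big(\xi^1(x)\xi^1(y)-\xi^2(x)\xi^2(y)\big)\big(\tilde\xi^1(x)\tilde\xi^1(y)\pm\tilde\xi^2(x)\tilde\xi^2(y)\big).
\]
Then $\E\psi_+=\tr(A_1^2-A_2^2)$ and $\E\psi_-=q$. Split the data into $n$ copies of each of $x,y,\xi,\tilde\xi$, and average $\psi_\pm$ over all $n^4$ combinations. By the Hoeffding decomposition, the average has variance at most
\[
\sum_{\emptyset\ne\mathcal S\subset\{x,y,\xi,\tilde\xi\}}n^{-|\mathcal S|}\,\mathrm{Var}\big(\E[\psi_\pm\mid\mathcal S]\big).
\]
Each conditional expectation is a signed sum of at most four terms of the type shown below. Inner products are in $L^2(T,\nu)$, and the remaining sets $\mathcal S$ give terms of the same types.
\[
\begin{array}{lll}
\mathcal S&\text{term}&\text{variance at most}\\\hline
\{x\}&\la K^1_x-K^2_x,K^1_x\pm K^2_x\ra&4\lambda q\\
\{\xi\}&\la\xi^i,A_j\xi^i\ra&2\lambda^3\\
\{x,y\}&(K^1-K^2)(x,y)\,(K^1\pm K^2)(x,y)&4q\\
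\{x,\xi\}&\xi^i(x)\la\xi^i,K^j_x\ra&3\lambda^2\\
\{\xi,\tilde\xi\}&\la\xi^i,\tilde\xi^j\ra^2&9\lambda^2\\
\{x,y,\xi\}&\xi^i(x)\xi^i(y)K^j(x,y)&3\lambda\\
\{x,\xi,\tilde\xi\}&\xi^i(x)\tilde\xi^j(x)\la\xi^i,\tilde\xi^j\ra&9\lambda\\
\{x,y,\xi,\tilde\xi\}&\xi^i(x)\xi^i(y)\tilde\xi^j(x)\tilde\xi^j(y)&9
\end{array}
\]
These bounds follow from Gaussian fourth moments, the Cauchy-Schwarz inequality, and
\[
\|K^j_x\|_{L^2}^2\le\lambda,\qquad\tr(A_iA_j)\le\lambda,\qquad\tr[(A_iA_j)^2]\le\lambda^3 .
\]
Every entry is at most $cf^{8-2|\mathcal S|}$. So both averages have standard deviation at most $c\eta(f+\eta)^3$.

For the operator norms we use $\|\hat C_i\|$. For $n$ i.i.d.\ vectors of norm at most $1$, the empirical and true second moment operators satisfy $\E\|\hat L-L\|\le c\eta(\|L\|^{1/2}+\eta)$, by \cite[Theorem 3.1]{RV} and rescaling. For $n$ Gaussian vectors with covariance $M$ and $\tr(M)\le1$, the sample covariance satisfies $\E\|\hat M-M\|\le c(\sqrt{\|M\|/n}+1/n)$ \cite{KL}. Applying the first bound to the points and the second to the paths gives $\E\big|\|\hat C_i\|-\|A_i\|\big|\le c\eta(f+\eta)$.

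Let $\hat G$ be the sum of the absolute values of the two averages and of $\|\hat C_1\|^2+\|\hat C_2\|^2$. By Markov's inequality, $|\hat G-f^4|\le c\eta(f+\eta)^3$ with probability at least $3/4$. Since
\[
|\hat G^{1/4}-f|\le\min\big\{|\hat G-f^4|^{1/4},\ |\hat G-f^4|/f^3\big\},
\]
the cases $f\le\eta$ and $f>\eta$ both give $|\hat G^{1/4}-f|\le c\eta$.
\end{proof}

\subsection{Proofs for the particular distances}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:ex}}]
(i) The upper bound follows from the triangle inequality, \eqref{eq:bilip} and Corollary~\ref{cor:sample}. For the lower bound, take $T=[0,1]$, $K^1(x,y)=\kappa^2a\,1_{x\le b}1_{y\le b}$ and $K^2=0$. Both distances equal $\log(1+\kappa^2ab/\gamma)$. The sampled values are determined by $m$ Bernoulli$(b)$ variables and $N$ variables from $\Nc(0,\kappa^2a)$. Start from $a=b=1/2$, and increase either $b$ by $c/\sqrt m$ or $a$ by $c/\sqrt N$. For a small absolute $c$, this changes the law by less than $1/2$ in total variation. Apply Lemma~\ref{lem:loc} and the two-point principle.

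(ii) Put $(q,\beta)=(2\alpha,\alpha)$ or $(p,1)$, so that $1<q<2$ and $\theta=\beta(1-1/q)$. Each of the metrics satisfies
\[
D(A,B)\le\|A-B\|_q^\beta/\beta,\qquad D(A,0)=\|A\|_q^\beta/\beta .
\]
For the first two families this follows from $\|A^\alpha-B^\alpha\|_{\HS}\le\|\,|A-B|^\alpha\|_{\HS}$ \cite{Ando}. Since $\|E\|_q\le\|E\|_1^{2/q-1}\|E\|_2^{2-2/q}$, we get $\omega(2\kappa,\delta)=O(\delta^{2\theta})$. Theorem~\ref{thm:rates}(i) gives the upper bound.

The lower bound uses moment matching, as for discrete distributions \cite{RRSS,WY}. Fix $k\ge1$. Since $t^q$ is not a polynomial, there are probability measures $\pi_0,\pi_1$ on $[0,1]$ with equal moments up to order $k$ and different $q$th moments. Put $d=4\lceil n^{1+1/k}\rceil$, and draw $t_1,\dots,t_d$ independently, either all from $\pi_0$ or all from $\pi_1$. On $\{1,\dots,d\}\times[0,1]$ with the uniform measure, let
\[
K^1\big((j,u),(j',u')\big)=\kappa^2\,1_{j=j'}\,1_{u\le t_j}\,1_{u'\le t_j},\qquad K^2=0 .
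\]
The eigenvalues of $C_{K^1}$ are $\kappa^2t_j/d$. Hence
\[
d^{\theta}D(\bC)=\frac{\kappa^{2\beta}}{\beta}\Big(\frac1d\sum_{j=1}^dt_j^q\Big)^{\beta/q},
\]
which converges in probability to different limits under the two priors.

Some index $j$ is sampled more than $k$ times with probability at most $\binom n{k+1}d^{-k}\le1/8$. Otherwise, the law of $K^1[\X]$ given the indices depends only on the first $k$ moments of the prior. So the two laws of $K^1[\X]$ are within $1/8$ in total variation, and the estimator of Lemma~\ref{lem:loc} cannot tell the priors apart with success probability $3/4-o(1)$ under each. It follows that $R_{n,\infty}(\kappa)\ge c_kd^{-\theta}$ for large $n$. Since $k$ is arbitrary, the claim follows.

(iii) Let $A=(I_d/d)\oplus0$ and $B=0\oplus(I_d/d)$. Then $\varrho((A,B),(A,A))=\sqrt{2/d}\to0$, while each of the three distances between $A$ and $B$ is at least $\sqrt2$. Theorem~\ref{thm:rates}(ii) gives $R_{m,\infty}(3)\ge\sqrt2/6$ for all $m$. Other levels follow by homogeneity.

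(iv) Condition (d) gives $F(\bA)=F(t\bA)\to F(0,0)$ as $t\to0$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:bw}}]
Fix $i$ and use the notation of the proof of Theorem~\ref{thm:iso}, with $K=K^1+K^2$ and $K'=K^i$. Let $e_j$ be an orthonormal eigenbasis of $B^{1/2}LB^{1/2}$, whose nonzero eigenvalues are those of $C_{K^i}$. By \eqref{eq:vec} and the identity $\E\|\hat Vh\|^2=\|Vh\|^2$,
\[
\E\,d_{\BW}^2(\hat VB\hat V^*,VBV^*)\le\sum_j\E\|\Delta B^{1/2}e_j\|^2\le\sum_j\min\{4\lambda_j^i,2\kappa^2/n\}.
\]

Now condition on $\X$, and let $e$ be a unit eigenvector of $M=K^i[\X]/n$ with eigenvalue $\mu>0$. For $s\ge0$ we have $(\sqrt s-\sqrt\mu)^2\le\min\{s+\mu,(s-\mu)^2/\mu\}$. Also $\E\|(\hat C_i-M)e\|^2=\mu(\tr(M)+\mu)/n$. The spectral theorem for $\hat C_i$ gives
\[
\E\|(\hat C_i^{1/2}-M^{1/2})e\|^2\le2\min\{\mu,\kappa^2/n\}.
\]
Since $\hat C_i$ vanishes on $\ker M$, the conditional mean of $d_{\BW}^2(\hat C_i,M)$ is at most $2\sum_j\min\{\mu_j,\kappa^2/n\}$, where the $\mu_j$ are the eigenvalues of $M$.

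The nonzero $\mu_j$ are also the eigenvalues of the empirical RKHS covariance operator $\hat L_i$ of $K^i$. So $\sum_j\min\{\mu_j,t\}$ is the infimum of $t\,\mathrm{rank}(\Pi)+\tr[(I-\Pi)\hat L_i]$ over finite rank projections $\Pi$. This is concave in $\hat L_i$, so its mean is at most $\sum_j\min\{\lambda^i_j,t\}$. The triangle inequality for $d_{\BW}$ completes the proof.
\end{proof}

\subsection{Proofs for the RKHS setting}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:rkhs}}]
The empirical covariance operators $\hat\bA$ have traces at most $\kappa^2$. Treating second moments and means separately gives $\E\varrho(\hat\bA,\bA)\le12\kappa^2/\sqrt N$. So (d) is sufficient.

For necessity, by scaling it is enough to prove (d) at $\kappa=1$. Take an estimator with accuracy $\ep$ on the ball of radius $3$, with sample size $N$, and put $\tau=1/(8N)$. We first show that
\begin{equation}\label{eq:add}
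|F(A_1+E_1,A_2+E_2)-F(\bA)|\le2\ep\qquad\text{if }\tr(A_i)\le1,\ E_i\ge0,\ \tr(E_i)\le\tau .
\end{equation}
Every positive trace class $M$ is the covariance of a symmetric random vector of norm $\sqrt{\tr(M)}$, directed along a random eigenvector. With probability $1-\tau$, draw such a vector for $A_i/(1-\tau)$. With probability $\tau$, draw one for $E_i/\tau$ in the first model, and $0$ in the second. The two samples differ with probability at most $2N\tau=1/4$, which proves \eqref{eq:add}.

Let $\bA,\bB$ have traces at most $1$ and $\varrho(\bA,\bB)\le\delta$. By \eqref{eq:add}, we may replace them by finite rank spectral truncations with $\varrho\le2\delta$, changing each value of $F$ by at most $2\ep$. All four operators now act on a finite-dimensional space $\mathcal G$. Take $\nu$ and $\Phi_M$ from the proof of Lemma~\ref{lem:real}. Let $u$ be uniform on the unit ball of $\R^{2N}$, independent of $x\sim\nu$, and let $E$ be its covariance. The vector
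\[
\Phi_{A_i}(x)\oplus\sqrt\tau\,u
\]
is centered, has norm at most $3$, and has covariance $A_i\oplus\tau E$. By \eqref{eq:add}, the added summand changes $F$ by at most $2\ep$. We do the same for $\bB$.

Apply one uniformly random orthogonal map of $\mathcal G\oplus\R^{2N}$ to both measures in each model. This preserves $F$. The conditional law of the $2N$ observed vectors given their Gram matrix is then the same in the two models. The Gram matrices are $\Gamma_\bA+\tau\Gamma_u$ and $\Gamma_\bB+\tau\Gamma_u$, where $\Gamma_u$ is independent of $\Gamma_\bA,\Gamma_\bB$ and has a Lebesgue density on the symmetric matrices that depends only on $N$.

Use the same points $x$ in both models. As in Lemma~\ref{lem:real}, the diagonal entries of $\Gamma_\bA-\Gamma_\bB$ have mean absolute value at most $3\delta$. Since $\|A^{1/2}-B^{1/2}\|\le\|A-B\|^{1/2}$, the other entries have root mean square
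\[
\|A_i^{1/2}A_j^{1/2}-B_i^{1/2}B_j^{1/2}\|_{\HS}\le2\sqrt{2\delta}.
\]
Translation is continuous in $L^1$, so the two laws satisfy $d_{\rm TV}<1/2$ once $\delta$ is smaller than a number depending only on $N$. The two-point principle, together with the four uses of \eqref{eq:add}, gives $\omega(1,\delta)\le10\ep$.
\end{proof}

\end{document}
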